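\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\h}{\mathfrak{h}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\la}{\lambda}

\title{Quantum Filtering with Single Photon and Coherent Superposition Inputs for Strongly Continuous Unitary Cocycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the homodyne filter for an open system driven by a single photon, or by a finite superposition of coherent states, assuming only that the system and its one field channel evolve by a strongly continuous unitary cocycle. Gough, James and Nurdin treated these inputs for bounded parameters $(S,L,H)$. Here the parameters may be unbounded, and they need not exist at all, as happens for a delay line. The conditional state is computed from finitely many coupled linear stochastic equations for system vectors, whose noise coefficients are mean square limits. We prove that these equations have a unique solution and that the conditional state has trace norm continuous paths. Filters with bounded coefficients converge to it, together with their innovations, in probability and uniformly on bounded time intervals. The Heisenberg picture equations hold, with coefficients given by limits, on a weakly dense algebra of observables.
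\end{abstract}

\section{Introduction}

Travelling single photons and superpositions of coherent states carry information between the nodes of optical and microwave networks. When a node scatters such a pulse, a detector on the outgoing field learns something about the node, and one would like to turn the record into a running estimate of its state. Many nodes are not described by bounded operators. A cavity mode has an unbounded coupling operator. A device with a delay, such as an atom in front of a mirror, stores a whole segment of field, which meets the outside world only at its end points.

Producing the estimate is the task of \emph{quantum filtering} \cite{Bel,BHJ}. Gough, James and Nurdin \cite{GJN} showed that for a single photon input the filter consists of four coupled equations driven by an innovations Wiener process, and they also treated superpositions of coherent states. They assumed that the parameters $(S,L,H)$ of the Hudson--Parthasarathy equation \cite{HP} are bounded. They suggested that, under further conditions, the results should extend to special classes of equations with unbounded parameters, using \cite{Fag90,FW}. Other derivations and larger classes of inputs are now available: Markovian embeddings \cite{GJNC}, continuous matrix product states \cite{GJN14}, multi-photon states \cite{SZX} and Fock states \cite{BC}. All of these start from a triple $(S,L,H)$. For vacuum input there is a rigorous theory of filtering equations with unbounded coefficients, which starts from given operators subject to domain hypotheses; see \cite{Hol,MR} and the references in \cite{Kol}.

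In this paper we drop the hypothesis on the parameters altogether. We keep only what makes the model a time-homogeneous open Markov system, namely that the evolution is a strongly continuous unitary cocycle. It has been known since Journ\'e \cite{Jou} that such a cocycle need not satisfy a quantum stochastic differential equation (QSDE). Our main result, Theorem \ref{thm:main}, shows that it has a single photon filter all the same, for every initial system vector and every square integrable wave packet. The filter is a uniquely solvable pair of linear equations for system vectors, and it yields the estimate of every bounded observable. On a weakly dense algebra of observables it satisfies the equations of \cite{GJN}, with each coefficient replaced by a limit. The innovations drift is always the limit of the drifts of approximating filters. If the mean output photon numbers are finite, it is also given by the formula of \cite{GJN}, again as a limit, evaluated on the exact filter.

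The difficulty lies in the noise coefficient. The coupling operator may fail to be closable, and the conditional vector need not lie in its domain. We show that regularized coefficients nevertheless converge \emph{along the trajectory}, because they are conditional time averages of a martingale integrand (Lemma \ref{lem:ito}). Several tools come from elsewhere. The embedding is a variant of those in \cite{GJN,GJN14}. The semigroups attached to a cocycle were analysed by Lindsay and Wills \cite{LW07}, who also construct cocycles by approximating generators; Yosida approximation is used for holomorphic cocycles in \cite{Lin}. The input--state--output relation of Section \ref{sec:coeff} is modelled on passive linear systems \cite{Sta}, and the limit in Lemma \ref{lem:ito} is a stochastic relative of Weiss's $\Lambda$-extension of an observation operator \cite{Wei}. Uniqueness by induction on the Wiener chaos is familiar from stochastic flows \cite{LR}.

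Section \ref{sec:problem} states the problem. Sections \ref{sec:state} and \ref{sec:coeff} are preparatory, and Section \ref{sec:ito} contains the basic It\^o equation. The extended system is introduced in Section \ref{sec:embed} and its filter is derived in Section \ref{sec:ext}. The single photon filter follows in Section \ref{sec:main}, with examples in Section \ref{sec:examples}. Section \ref{sec:cat} treats superpositions of coherent states, and Section \ref{sec:end} concludes. As in \cite{GJN}, there is one field channel and detection is perfect.

\emph{Notation:} Inner products are linear in the second argument, and $^*$ denotes an adjoint or a complex conjugate. We write $\rightharpoonup$ for weak convergence and $\mathcal{B}(\h)$ for the bounded operators on $\h$. The symbol $\lim_\la$ always refers to $\la\to\infty$.

\section{Problem Formulation}\label{sec:problem}

The system has a separable Hilbert space $\h$ and starts in a unit vector $\eta$. The field has the Fock space $\mathfrak{F}$ over $L^2(\mathbb{R}_+)$, with fundamental processes $B,B^*,\Lambda$, and starts in a unit vector $\Psi$. Throughout, the evolution is a \emph{strongly continuous unitary cocycle}. This means that $U(t)$, $t\ge0$, is a strongly continuous family of unitaries on $\h\otimes\mathfrak{F}$, that $U(t)$ acts only on $\h$ and the field on $[0,t]$, and that
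\begin{equation}\label{eq:cocycle}
U(0)=I,\qquad U(t)=U(t,s)U(s)\quad(s\le t),
\end{equation}
where $U(t,s)$ is $U(t-s)$ translated so as to act on $\h$ and the field on $[s,t]$. The model of \cite{GJN} is the special case
\begin{equation}\label{eq:HP}
dU=\{(S-I)d\Lambda+L\,dB^*+M\,dB+K\,dt\}U,
\end{equation}
where $M=-L^*S$, $K=-\frac12L^*L-iH$ and $S,L,H$ are bounded.

Let $Z_t=B(t)+B^*(t)$. The homodyne record is $Y_t=U(t)^*Z_tU(t)$. By (\ref{eq:cocycle}), $Y_s=U(t)^*Z_sU(t)$ for $s\le t$. Hence these operators generate a commutative algebra $\mathscr{Y}_t$, which commutes with $X(t)=U(t)^*(X\otimes I)U(t)$ for $X\in\mathcal{B}(\h)$. We seek
\[
\hat X(t)=\mathbb{E}_{\eta\Psi}[X(t)\,|\,\mathscr{Y}_t],
\]
which is characterized by $\mathbb{E}_{\eta\Psi}[\hat X(t)F]=\mathbb{E}_{\eta\Psi}[X(t)F]$ for all $F\in\mathscr{Y}_t$.

We identify $\h\otimes\mathfrak{F}$ with $L^2(\PP;\h)$, where $\PP$ is Wiener measure. Then $Z$ is the coordinate process, with filtration $\mathscr{F}_t$, the vacuum is the constant $1$, and the exponential vectors are $e(f)=\exp(\int f\,dZ-\frac12\int f^2dt)$. Those with $f$ a step function span a dense subspace. We write $\E$ for expectation under $\PP$ and $\E_t=\E[\,\cdot\,|\mathscr{F}_t]$. The space $\LL_T$ consists of the progressively measurable vector processes with $\E\int_0^T\|w_t\|^2dt<\infty$.

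Conjugation by $U(t)$ turns an $\mathscr{F}_t$-measurable function $F(Z)$ into $F(Y)$. We therefore also write $Y$ for the coordinate process when the path is the observed record, and denote its physical law by $\QQ$. It will turn out that $\QQ\ll\PP$ on each $\mathscr{F}_t$, so equations solved under $\PP$ hold for the observed record.

\section{Single Photon Input Fields}

\subsection{Single Photon Field States}\label{sec:state}

For a unit vector $\xi\in L^2(\mathbb{R}_+)$, the single photon state is $1_\xi=\int_0^\infty\xi\,dZ$. Put
\begin{equation}\label{eq:photon}
\phi^0_t=1,\qquad\phi^1_t=\int_0^t\xi\,dZ,\qquad r(t)=\int_t^\infty|\xi(s)|^2ds.
\end{equation}
Then $1_\xi=\phi^1_t+\phi^0_t\int_t^\infty\xi\,dZ$. Since $U(t)$ does not touch the future field, the joint state at time $t$ is determined by the two random system vectors $x^j_t=U(t)(\eta\otimes\phi^j_t)$. We shall find equations for them without the help of (\ref{eq:HP}).

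\subsection{Regularized Coefficients}\label{sec:coeff}

For $c,d\in\mathbb{C}$ and $v\in\h$, let $w=U(t)(v\otimes e(c1_{[0,t]}))$ and define
\[
P^{d,c}_tv=\E[e(d^*1_{[0,t]})\,w],\qquad P^c_t=P^{0,c}_t,\qquad F^c_tv=\E[Z_tw].
\]
We use the following facts from \cite[Proposition 1.1, Lemma 1.2, Proposition 1.3(b),(c)]{LW07}. They are stated there for the time reversed cocycle, which has the same operators $P^{d,c}_t$ and $F^c_t$.
\begin{itemize}
\item Each $P^{d,c}$ is a strongly continuous semigroup. The matrix elements of the cocycle at time $t$, between exponential vectors of step functions on $[0,t]$, are time-ordered products of these semigroups.
\item The generator of $P^{d,c}$ has the form $K^{(c)}+d^*L^{(c)}$, on a dense domain $\mathcal{D}_c$ that does not depend on $d$.
\item For $v\in\mathcal{D}_c$, $t^{-1}F^c_tv\rightharpoonup L^{(c)}v$ as $t\downarrow0$.
\end{itemize}
The domains $\mathcal{D}_c$ vary with $c$. To use them together, let $\N\subset\h^4$ be the closed linear span of the quadruples
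\[
(x,\,cx,\,K^{(c)}x,\,L^{(c)}x),\qquad c\in\mathbb{C},\ x\in\mathcal{D}_c.
\]
The entries of $(x,u,z,y)\in\N$ play the roles of state, input, velocity and output. Set
\[
K=K^{(0)},\qquad J_\la=\la(\la-K)^{-1},\qquad J=J_1.
\]
Since $K$ generates a contraction semigroup, each $J_\la$ is an injective contraction with dense range, and $J_\la$ and $J_\la^*$ tend strongly to $I$.

\begin{lemma}\label{lem:coeff}
Every $(x,u,z,y)\in\N$ satisfies
\begin{equation}\label{eq:passive}
2\re\ip xz+\|y\|^2\le\|u\|^2.
\end{equation}
For each $\la>0$ there are bounded operators $K_\la=\la(J_\la-I)$, $M_\la$, $L_\la$, $S_\la$ such that $(x,u,z,y)\in\N$ if and only if
\begin{equation}\label{eq:relation}
J_\la z=K_\la x+M_\la u,\qquad y=L_\la(x-z/\la)+S_\la u.
\end{equation}
They satisfy $\|S_\la\|\le1$ and $\|L_\la\|,\|M_\la\|\le\sqrt{\la/2}$. For all $v,u\in\h$,
\begin{gather}
2\re\ip v{K_\la v+M_\la u}+\|L_\la v+S_\la u\|^2\le\|u\|^2,\label{eq:passive-la}\\
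\lim_\la J(K_\la v+M_\la u)=K_1v+M_1u,\label{eq:drift}
\end{gather}
and $JK_\la$, $JM_\la$ are bounded uniformly in $\la\ge1$.
\end{lemma}

\begin{proof}
It suffices to prove (\ref{eq:passive}) for a finite sum of spanning quadruples, with first entries $x_c$. The vector $\chi=\sum_cx_c\otimes e(c1_{[0,\delta]})$ has squared norm $\|x\|^2+\delta\|u\|^2+o(\delta)$. The components of $U(\delta)\chi$ along the orthonormal field vectors $1$ and $Z_\delta/\sqrt\delta$ are $x+\delta z+o(\delta)$ and $\sqrt\delta\,y_\delta$, where $y_\delta\rightharpoonup y$. Bessel's inequality gives (\ref{eq:passive}) as $\delta\downarrow0$.

In terms of $v=x-z/\la$, this inequality reads
\begin{equation}\label{eq:coercive}
2\re\ip vz+\tfrac2\la\|z\|^2+\|y\|^2\le\|u\|^2.
\end{equation}
So the map $(x,u,z,y)\mapsto(v,u)$ is bounded below on $\N$ and has closed range. The quadruples with $c=0$ show that the range contains $\h\oplus0$, and those with $c=1$ supply a dense set of second components. The map is therefore a bijection onto $\h\oplus\h$. Define the four operators by
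\[
z=K_\la v+M_\la u,\qquad y=L_\la v+S_\la u.
\]
The case $c=0$ gives $K_\la=KJ_\la=\la(J_\la-I)$, so these equations are equivalent to (\ref{eq:relation}). Inequality (\ref{eq:coercive}) gives (\ref{eq:passive-la}), and gives the norm bounds on setting $u=0$ or $v=0$. Finally, the element with parameters $(v,u)$ has $x=J_\la v+M_\la u/\la$. Applying (\ref{eq:relation}) to it with $1$ in place of $\la$ yields
\[
J(K_\la v+M_\la u)=K_1(J_\la v+M_\la u/\la)+M_1u,
\]
from which the last assertions follow.
\end{proof}

In the bounded case (\ref{eq:HP}), $\N$ is given by $z=Kx+Mu$, $y=Lx+Su$. Hence
\begin{equation}\label{eq:bounded}
K_\la=KJ_\la,\quad M_\la=J_\la M,\quad L_\la=LJ_\la,\quad S_\la=S+LJ_\la M/\la,
\end{equation}
and these converge in norm to $K,M,L,S$.

Returning to the general case, let $U_\la$ solve (\ref{eq:HP}) with coefficients $K_\la,M_\la,L_\la,S_\la$. A QSDE whose coefficients are bounded and satisfy (\ref{eq:passive-la}) is solved by a strongly continuous cocycle of contractions \cite{Fag93,LW00}. The semigroups of $U_\la$ have generators $K_\la+cM_\la+d^*(L_\la+cS_\la)$.

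\begin{lemma}\label{lem:strong}
For each $t$, $U_\la(t)\to U(t)$ and $U_\la(t)^*\to U(t)^*$ strongly.
\end{lemma}

\begin{proof}
Let $x\in\mathcal{D}_c$, $z=K^{(c)}x$, $y=L^{(c)}x$ and $v_\la=x-z/\la$. Then $v_\la\to x$ and
\[
\{K_\la+cM_\la+d^*(L_\la+cS_\la)\}v_\la=z+d^*y-c(M_\la+d^*S_\la)z/\la\longrightarrow z+d^*y.
\]
All the semigroups involved are bounded by $e^{t(|c|^2+|d|^2)/2}$. By the Trotter--Kato theorem \cite[Theorem 1.6.1]{EK}, those of $U_\la$ converge strongly to those of $U$. The product formula for matrix elements gives $U_\la(t)\to U(t)$ weakly. Contractions that converge weakly to a unitary converge strongly, and so do their adjoints.
\end{proof}

\subsection{An It\^o Equation for the Cocycle}\label{sec:ito}

The next lemma takes the place of (\ref{eq:HP}). For $w\in\LL_T$ put
\[
(\mathcal{A}_\la w)_t=\E_t\int_t^T\la e^{-\la(s-t)}w_s\,ds.
\]
This is convolution with an approximate identity followed by a conditional expectation that fixes $w_t$. Hence $\mathcal{A}_\la w\to w$ in $\LL_T$.

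\begin{lemma}\label{lem:ito}
Let $\chi\in\h\otimes\mathfrak{F}$ and write $\E_t\chi=\E\chi+\int_0^th_s\,dZ_s$. Put
\[
x_t=U(t)\E_t\chi,\qquad u_t=U(t)h_t,\qquad y^\la_t=L_\la x_t+S_\la u_t.
\]
Then $\Gamma=\lim_\la Jy^\la$ exists in $\LL_T$ for every $T$, and
\begin{equation}\label{eq:ito}
Jx_t=Jx_0+\int_0^t(K_1x_s+M_1u_s)\,ds+\int_0^t\Gamma_s\,dZ_s.
\end{equation}
Moreover, for almost every $t\le T$,
\begin{equation}\label{eq:average}
Jy^\la_t=(\mathcal{A}_\la\Gamma)_t+JS_\la(u-\mathcal{A}_\la u)_t+e^{-\la(T-t)}JL_\la\E_tx_T.
\end{equation}
\end{lemma}

\begin{proof}
Both $\E\|x_t\|^2$ and $\E\int_0^\infty\|u_t\|^2dt$ are at most $\|\chi\|^2$. An identity that is linear and continuous in $\chi$ therefore need only be checked for $\chi=v\otimes e(f)$ with $f$ a step function. In that case $u=fx$. If $f=c$ on $[s,t]$, then $x_t=U(t,s)(x_s\otimes e(c1_{[s,t]}))$, so
\begin{equation}\label{eq:markov}
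\E_sx_t=P^c_{t-s}x_s,\qquad\E_s[(Z_t-Z_s)x_t]=F^c_{t-s}x_s.
\end{equation}

\emph{Step 1: the drift.} By (\ref{eq:relation}), $JK^{(c)}=K_1+cM_1$ on $\mathcal{D}_c$. Thus $J(P^c_\tau-I)=\int_0^\tau(K_1+cM_1)P^c_\rho\,d\rho$ on $\mathcal{D}_c$, and by density on $\h$. With (\ref{eq:markov}) and the tower property, this shows that
\[
\zeta_t=Jx_t-Jx_0-\int_0^t(K_1x_s+M_1u_s)\,ds
\]
is a square integrable martingale, first for the special $\chi$ and then for all $\chi$. We \emph{define} $\Gamma$ by the representation $\zeta_t=\int_0^t\Gamma\,dZ$. Then (\ref{eq:ito}) holds, and $\Gamma\in\LL_T$ depends linearly and continuously on $\chi$.

\emph{Step 2: a second martingale.} Take $\chi$ and $[s,t]$ as in (\ref{eq:markov}), and put
\[
\Xi_\tau=JF^c_\tau-\int_0^\tau(K_1+cM_1)F^c_\rho\,d\rho.
\]
The It\^o isometry and (\ref{eq:markov}) give
\begin{equation}\label{eq:Xi}
\E_s\int_s^t\Gamma_\rho\,d\rho=\E_s[(Z_t-Z_s)(\zeta_t-\zeta_s)]=\Xi_{t-s}x_s.
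\end{equation}
Choosing $\chi=v\otimes e(c1_{[0,\tau+\delta]})$ shows that $\Xi_{\tau+\delta}v=\Xi_\tau v+\Xi_\delta P^c_\tau v$.

Let $v\in\mathcal{D}_c$ and $w_\tau=P^c_\tau v\in\mathcal{D}_c$. Since $\|F^c_\rho\|=O(\sqrt\rho)$, we have $\delta^{-1}\Xi_\delta w_\tau\rightharpoonup JL^{(c)}w_\tau$. So the continuous function $\tau\mapsto\Xi_\tau v$ has weak right derivative $JL^{(c)}w_\tau$. By (\ref{eq:relation}),
\[
L^{(c)}w_\tau=L_\la(w_\tau-\dot w_\tau/\la)+cS_\la w_\tau,
\]
which is continuous in $\tau$. We may therefore integrate, and obtain
\[
\Xi_\tau v=\la^{-1}JL_\la(v-P^c_\tau v)+\int_0^\tau J(L_\la+cS_\la)P^c_\rho v\,d\rho.
\]
Only bounded operators occur here, so this holds for all $v\in\h$. Combining it with (\ref{eq:markov}) and (\ref{eq:Xi}), we find that
\[
JL_\la x_t+\la\int_0^t(\Gamma_s-JL_\la x_s-JS_\la u_s)\,ds
\]
is a martingale. For fixed $\la$ this property extends to every $\chi$ by continuity.

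\emph{Step 3: the limit.} By integration by parts,
\[
e^{-\la t}JL_\la x_t+\int_0^t\la e^{-\la s}(\Gamma_s-JS_\la u_s)\,ds
\]
is also a martingale. Equating its value at $t$ with the conditional expectation of its value at $T$ gives (\ref{eq:average}). On the right of (\ref{eq:average}), the first term tends to $\Gamma$ in $\LL_T$, and the second tends to zero because $\|JS_\la\|\le1$. For $T'<T$, the third has norm $O(\sqrt\la\,e^{-\la(T-T')})$ in $\LL_{T'}$. Since $T$ is arbitrary, the proof is complete.
\end{proof}

If $x$ and $u$ are formed with $U_\la$ in place of $U$, the corresponding identity is elementary:
\begin{equation}\label{eq:ito-la}
dx=(K_\la x+M_\la u)\,dt+(L_\la x+S_\la u)\,dZ.
\end{equation}
Indeed, let $\chi=v\otimes e(f)$ with $f$ a step function. By It\^o's rule, the solution of (\ref{eq:ito-la}) with $u=fx$ and $x_0=v$ has the same inner products with exponential vectors as $U_\la(t)\E_t\chi$. The general case follows by linearity and density.

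\subsection{Embedding}\label{sec:embed}

We adjoin an ancilla $\mathbb{C}^n$ to label the components of the past field. Let $C(t)$ be an $n\times n$ matrix function with $\int_0^\infty\|C(t)\|^2dt<\infty$, and let $\Phi(t,s)$ solve
\[
d\Phi(t,s)=C(t)\Phi(t,s)\,dZ_t,\qquad\Phi(s,s)=I.
\]
This is an $L^2$-bounded martingale in $t$, independent of $\mathscr{F}_s$. In this subsection and the next, the input is any unit vector of the form
\begin{equation}\label{eq:input}
\Psi=\sum_j\beta_j\phi^j_\infty,\qquad\phi_t=\Phi(t,0)\phi_0,\qquad\beta,\phi_0\in\mathbb{C}^n.
\end{equation}
For the single photon, take a basis $e_0,e_1$ of $\mathbb{C}^2$ and set $C=\xi|e_1\rangle\langle e_0|$, $\phi_0=e_0$, $\beta=e_1$. This reproduces (\ref{eq:photon}).

Ancilla observables will be solutions of
\begin{equation}\label{eq:A}
\dot A_t=-C(t)^*A_tC(t).
\end{equation}
By It\^o's rule, any solution satisfies $A_t=\E[\Phi(T,t)^*A_T\Phi(T,t)]$ for $t\le T\le\infty$. Let $R_t\ge0$ be the solution with $(R_\infty)_{jk}=\beta_j^*\beta_k$.

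The state of the extended system is the $\mathbb{C}^n\otimes\h$-valued process $x_t$ with components $x^j_t=U(t)(\eta\otimes\phi^j_t)$. From now on we suppress tensor factors of the identity. By (\ref{eq:cocycle}),
\begin{equation}\label{eq:flow}
x_T=U(T,t)\Phi(T,t)x_t\qquad(t\le T).
\end{equation}
Define $x^\la_t$ in the same way from $U_\la$. By (\ref{eq:ito-la}) it solves a linear It\^o equation with bounded operator coefficients,
\begin{equation}\label{eq:approx}
dx^\la_t=(K_\la+M_\la C(t))x^\la_t\,dt+(L_\la+S_\la C(t))x^\la_t\,dY_t,\qquad x^\la_0=\phi_0\otimes\eta.
\end{equation}
In particular it has continuous paths, and $\E\sup_{t\le T}\|x^\la_t\|^2<\infty$. By Lemma \ref{lem:strong}, $x^\la_t\to x_t$ in $L^2(\PP)$ for each $t$, with norms bounded uniformly in $t$ and $\la$. Put
\[
\ell_t=\ip{x_t}{R_tx_t},\qquad\tilde\pi_t(A\otimes X)=\ip{x_t}{(A\otimes X)x_t}/\ell_t,
\]
and define $\ell^\la_t$ and $\tilde\pi^\la_t$ from $x^\la_t$ by the same formulas. A quotient with zero denominator is taken to be zero.

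\begin{lemma}\label{lem:bayes}
On $\mathscr{F}_t$ we have $d\QQ=\ell_t\,d\PP$, and $\hat X(t)=\tilde\pi_t(R_t\otimes X)$ for all $X\in\mathcal{B}(\h)$.
\end{lemma}

\begin{proof}
We have $U(t)(\eta\otimes\Psi)=\sum_j\beta_j(\Phi(\infty,t)x_t)^j$, and $\Phi(\infty,t)$ is independent of $\mathscr{F}_t$. So for bounded $\mathscr{F}_t$-measurable $F$,
\[
\mathbb{E}_{\eta\Psi}[X(t)F(Y)]=\E[F\,\ip{x_t}{(R_t\otimes X)x_t}].
\]
The choice $X=I$ identifies $\QQ$, and general $X$ then identifies $\hat X(t)$.
\end{proof}

Let $A_t\ge0$ solve (\ref{eq:A}). The unitary $U(T,t)$ commutes with ancilla operators and with $\mathscr{F}_t$-measurable functions, so (\ref{eq:flow}) shows that $\ip{x_t}{A_tx_t}$ is a $\PP$-martingale. Denote its continuous version by $q_t=q_0+\int_0^tg\,dZ$.

\begin{lemma}\label{lem:norm}
Let $q^\la_t=\ip{x^\la_t}{A_tx^\la_t}$ and $g^\la_t=2\re\ip{x^\la_t}{A_t(L_\la+S_\la C(t))x^\la_t}$. Then, in $\PP$-probability,
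\[
\sup_{t\le T}|q^\la_t-q_t|+\int_0^T|g^\la_t-g_t|^2dt\longrightarrow0.
\]
\end{lemma}

\begin{proof}
It\^o's rule gives $dq^\la=-a^\la dt+g^\la dZ$. Here $a^\la\ge0$, by (\ref{eq:A}) and by (\ref{eq:passive-la}) applied to the components of $v=A^{1/2}x^\la$ and $u=A^{1/2}Cx^\la$. The stochastic integral is a martingale, since $\E(\int_0^T|g^\la|^2dt)^{1/2}<\infty$. Now $q^\la_0=q_0$ and $q^\la_T\to q_T$ in $L^1(\PP)$. Hence
\[
\E\int_0^Ta^\la dt=q_0-\E q^\la_T\longrightarrow0,
\]
and so $\int_0^T(g^\la-g)\,dZ\to0$ in $L^1(\PP)$. By Doob's inequality these continuous martingales tend to zero uniformly in probability, and therefore so do their quadratic variations.
\end{proof}

\subsection{Quantum Filter for the Extended System}\label{sec:ext}

Consider the equation
\begin{equation}\label{eq:filter}
d(Jx_t)=(K_1+M_1C(t))x_t\,dt+\lim_\la J(L_\la+S_\la C(t))x_t\,dY_t,\qquad x_0=\phi_0\otimes\eta.
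\end{equation}
By a \emph{solution} we mean an adapted process, continuous in $L^2(\PP)$, for which the limit exists in every $\LL_T$ and the integrated equation holds almost surely for each $t$.

\begin{theorem}\label{thm:vector}
Let $U$ be a strongly continuous unitary cocycle and let $\Psi$ have the form (\ref{eq:input}).
\begin{enumerate}
\item[(i)] The process $x$ is the unique solution of (\ref{eq:filter}).
\item[(ii)] It has a version with norm continuous paths, and for this version $\sup_{t\le T}\|x^\la_t-x_t\|\to0$ in $\PP$-probability for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:ito} to $\chi=\eta\otimes\phi^j_\infty$. Then $h_t=\eta\otimes(C(t)\phi_t)^j$ and $u_t=(C(t)x_t)^j$, so $x$ is a solution.

Let $w$ be the difference of two solutions, and let $w^{(k)}$ be its component in the $k$th Wiener chaos. Fix $k\ge0$ and suppose that all components of order less than $k$ vanish. The same is then true of $J(L_\la+S_\la C)w$ and of its limit. Stochastic integration raises the order by one, so
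\[
Jw^{(k)}_t=\int_0^t(K_1+M_1C(s))w^{(k)}_s\,ds.
\]
Extend $w^{(k)}$ and $Cw^{(k)}$ by zero to negative times, and let $v^\epsilon_t$ and $u^\epsilon_t$ be their averages over $[t-\epsilon,t]$. Then $v^\epsilon$ is continuously differentiable in $L^2(\PP)$, and $J\dot v^\epsilon=K_1v^\epsilon+M_1u^\epsilon$. By (\ref{eq:relation}) with $\la=1$, each ancilla component of $(v^\epsilon_t,u^\epsilon_t,\dot v^\epsilon_t)$ almost surely extends to an element of $\N$. Hence (\ref{eq:passive}) gives $\frac d{dt}\E\|v^\epsilon_t\|^2\le\E\|u^\epsilon_t\|^2$. Integrating and letting $\epsilon\downarrow0$,
\[
\E\|w^{(k)}_t\|^2\le\int_0^t\|C(s)\|^2\,\E\|w^{(k)}_s\|^2ds.
\]
Gronwall's lemma gives $w^{(k)}=0$, and induction gives $w=0$.

(ii) By (\ref{eq:drift}) and dominated convergence, the drift of $Jx^\la$ converges in $\LL_T$ to the drift of $Jx$. The martingale parts therefore converge in $L^2(\PP)$ at time $T$. By Doob's inequality, $Jx^\la$ converges uniformly on $[0,T]$, in probability, to a continuous version of $Jx$. We must remove the factor $J$. To do this we show that no norm is lost in the limit, even at exceptional times.

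Let $A_t$ solve (\ref{eq:A}) with $A_T=I$, so that $A_t\ge I$ on $[0,T]$, and let $q,q^\la$ be as in Lemma \ref{lem:norm}. Write $U_\infty=U$ and $x^\infty=x$. For $0<\la\le\infty$ define the nonrandom operators
\[
V^\la_t:\mathbb{C}^n\otimes\h\to\mathbb{C}^n\otimes\h\otimes\mathfrak{F},\qquad V^\la_tv=U_\la(T,t)\Phi(T,t)v.
\]
They are uniformly bounded and strongly continuous in $t$, and $(V^\infty_t)^*V^\infty_t=A_t$. By Lemma \ref{lem:strong}, $(V^\la_t)^*\to(V^\infty_t)^*$ strongly. Let $k^{\mu\la}_t$ be the continuous version of the martingale $\E_t\ip{x^\mu_T}{x^\la_T}$, so that $k^{\infty\infty}=q$. For finite $\mu,\la$, the analogue of (\ref{eq:flow}) and independence of increments give
\begin{equation}\label{eq:cross}
k^{\mu\la}_t(\omega)=\ip{V^\mu_tx^\mu_t(\omega)}{V^\la_tx^\la_t(\omega)}.
\end{equation}
For almost every path $\omega$ this holds for all $t\le T$, since both sides are continuous.

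Take any sequence of parameters tending to infinity. By the first paragraph, Lemma \ref{lem:norm}, Doob's inequality and a diagonal argument, it has a subsequence along which, almost surely and uniformly on $[0,T]$, $Jx^\la$ converges and
\[
q^\la\to q,\qquad k^{\mu\la}\to k^{\mu\infty}\ \text{for each $\mu$ in the sequence},\qquad k^{\mu\infty}\to q.
\]
Fix such a path. The vectors $x^\la_t$ are uniformly bounded, because $A_t\ge I$. As $J^*$ has dense range, there are vectors $\tilde x_t$ such that $x^\la_{t_\la}\rightharpoonup\tilde x_t$ whenever $t_\la\to t$. Strong convergence of the adjoints gives $V^\la_tx^\la_t\rightharpoonup V^\infty_t\tilde x_t$. Letting first $\la\to\infty$ and then $\mu\to\infty$ in (\ref{eq:cross}), we obtain
\[
q_t=\ip{\tilde x_t}{A_t\tilde x_t}\qquad\text{for every }t\le T.
\]
Thus if $t_\la\to t$, the vectors $x^\la_{t_\la}$ converge weakly to $\tilde x_t$, and their norms for the inner product $\ip{\cdot}{A_t\,\cdot}$ converge to that of $\tilde x_t$. Hence they converge in norm. Since this holds for every such sequence $t_\la$, the function $\tilde x$ is continuous and the convergence is uniform. Finally, $\tilde x$ is a version of $x$, and the original sequence was arbitrary.
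\end{proof}

From now on we use the continuous version. Write $\ell_t=1+\int_0^tg\,dZ$ and define
\begin{equation}\label{eq:innov}
m_t=g_t/\ell_t,\qquad W_t=Y_t-\int_0^tm_s\,ds.
\end{equation}
For a matrix $A$ and $X\in\mathcal{B}(\h)$ put
\[
\mathcal{H}^\la_t(A\otimes X)=A\otimes(XL_\la+L_\la^*X)+AC(t)\otimes XS_\la+C(t)^*A\otimes S_\la^*X.
\]
One of our formulas for $m$ requires finite mean output photon numbers:
\begin{equation}\label{eq:finite}
x^j_T\in\operatorname{Dom}\Lambda(T)^{1/2}\qquad\text{for all $j$ and $T$}.
\end{equation}
This condition is assumed only where it is mentioned.

\begin{lemma}\label{lem:innov}
Under $\QQ$, $W$ is an $\mathscr{F}_t$-Wiener process, and
\begin{equation}\label{eq:m1}
\int_0^T\big|\tilde\pi^\la_t(\mathcal{H}^\la_t(R_t\otimes I))-m_t\big|^2dt\longrightarrow0
\end{equation}
in probability. If (\ref{eq:finite}) holds, then also $m_t=\lim_\la\tilde\pi_t(\mathcal{H}^\la_t(R_t\otimes I))$ in $L^1(dt\otimes\QQ)$ on each $[0,T]$.
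\end{lemma}

\begin{proof}
The continuous density $\ell$ is strictly positive at all times, $\QQ$-almost surely, and the first claim is Girsanov's theorem \cite[Section VIII.1]{RY}. Lemma \ref{lem:norm} with $A=R$ gives (\ref{eq:m1}), because $\tilde\pi^\la_t(\mathcal{H}^\la_t(R_t\otimes I))=g^\la_t/\ell^\la_t$.

Condition (\ref{eq:finite}) says that $x_T$ has a square integrable Malliavin derivative $D_\rho x_T$. For $t\le T$, the contractions $\Pi_t=\E_tU(T,t)^*$ are strongly continuous in $t$, and $x_t=\Pi_tx_T$ by (\ref{eq:flow}). Since $\Pi_t$ does not act on the field before $t$, we have $D_\rho x_t=\Pi_tD_\rho x_T$ for almost every $\rho<t$. Therefore, as $\delta\downarrow0$,
\begin{equation}\label{eq:ybar}
\bar y^\delta_s:=\frac1\delta\int_s^{s+\delta}D_\rho x_{s+\delta}\,d\rho\longrightarrow y_s:=\Pi_sD_sx_T
\end{equation}
in $L^2(ds\otimes\PP)$ on $[0,T']$, for any $T'<T$.

Multiply the increment of (\ref{eq:ito}) over $[s,s+\delta]$ by $(Z_{s+\delta}-Z_s)/\delta$ and apply $\E_s$. By Gaussian integration by parts the left side becomes $J\E_s\bar y^\delta_s$. By the Cauchy--Schwarz inequality, the drift contributes $O(\sqrt\delta)$ in $\LL_{T'}$. The stochastic integral contributes $\delta^{-1}\E_s\int_s^{s+\delta}\Gamma_\rho\,d\rho$, which tends to $\Gamma_s$. Hence $\Gamma=Jy$, and in particular $y$ does not depend on $T$. We may now cancel the injective factor $J$ in (\ref{eq:average}). Step 3 of Lemma \ref{lem:ito} then gives $(L_\la+S_\la C)x\to y$ in every $\LL_T$.

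The variable $\ell_t$ belongs to the Malliavin space $\mathbb{D}^{1,1}$, with $D_\rho\ell_t=2\re\ip{x_t}{R_tD_\rho x_t}$. The Clark--Ocone formula holds in that space \cite{KOL}, so $g_\rho=\E_\rho D_\rho\ell_t$ for almost every $\rho<t$. In particular $g$ is integrable on bounded time intervals, and
\[
\frac1\delta\,\E_s\int_s^{s+\delta}g_\rho\,d\rho=2\re\E_s\ip{x_{s+\delta}}{R_{s+\delta}\bar y^\delta_s}.
\]
Letting $\delta\downarrow0$ in $L^1(ds\otimes\PP)$ and using (\ref{eq:ybar}), we find
\[
g=2\re\ip x{Ry}=\lim_\la2\re\ip x{R(L_\la+S_\la C)x}
\]
in $L^1(dt\otimes\PP)$. Division by $\ell$ turns this into convergence in $L^1(dt\otimes\QQ)$.
\end{proof}

For the Heisenberg picture we use the $*$-algebra
\[
\mathfrak{A}=\{J^*X_0J:X_0\in\mathcal{B}(\h)\}.
\]
It contains $|a\rangle\langle b|$ for all $a,b\in\operatorname{Dom}K^*$, so it is weakly dense and separates density operators. It equals $\mathcal{B}(\h)$ when $K$ is bounded. The regularized Evans--Hudson maps are
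\begin{align*}
\mathcal{L}^\la_{00}X&=K_\la^*X+XK_\la+L_\la^*XL_\la,&\mathcal{L}^\la_{01}X&=XM_\la+L_\la^*XS_\la,\\
\mathcal{L}^\la_{10}X&=M_\la^*X+S_\la^*XL_\la,&\mathcal{L}^\la_{11}X&=S_\la^*XS_\la-X.
\end{align*}
With $C=C(t)$, put
\[
\mathcal{G}^\la_t(A\otimes X)=A\otimes\mathcal{L}^\la_{00}X+AC\otimes\mathcal{L}^\la_{01}X+C^*A\otimes\mathcal{L}^\la_{10}X+C^*AC\otimes\mathcal{L}^\la_{11}X.
\]

\begin{theorem}\label{thm:heis}
Under the hypotheses of Theorem \ref{thm:vector}, let $X\in\mathfrak{A}$ and let $A_t$ be any solution of (\ref{eq:A}). Then, under $\QQ$,
\begin{align*}
d\tilde\pi_t(A_t\otimes X)={}&\lim_\la\tilde\pi_t(\mathcal{G}^\la_t(A_t\otimes X))\,dt\\
&+\Big\{\lim_\la\tilde\pi_t(\mathcal{H}^\la_t(A_t\otimes X))-m_t\,\tilde\pi_t(A_t\otimes X)\Big\}dW_t,
\end{align*}
where the limits exist in $L^1(dt\otimes\QQ)$ on each $[0,T]$.
\end{theorem}

\begin{proof}
Write $X=J^*X_0J$ and $O=A_t\otimes X$. Then $\sigma_t=\ip{x_t}{Ox_t}$ is a bounded quadratic form in the It\^o process $Jx_t$. Put $z^\la=(K_\la+M_\la C)x$ and $y^\la=(L_\la+S_\la C)x$. By (\ref{eq:drift}) and (\ref{eq:filter}), the drift and noise coefficients of $Jx$ are the limits in $\LL_T$ of $Jz^\la$ and $Jy^\la$. It\^o's formula and (\ref{eq:A}) give $d\sigma=a\,dt+b\,dY$, where
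\begin{align*}
a&=\lim_\la\{\ip{z^\la}{Ox}+\ip x{Oz^\la}+\ip{y^\la}{Oy^\la}-\ip{Cx}{OCx}\}=\lim_\la\ip x{\mathcal{G}^\la_t(O)x},\\
b&=\lim_\la\{\ip{y^\la}{Ox}+\ip x{Oy^\la}\}=\lim_\la\ip x{\mathcal{H}^\la_t(O)x}
\end{align*}
in $L^1(dt\otimes\PP)$. Under $\QQ$ we have $d\ell=m\ell\,dY$, so
\[
d(\sigma/\ell)=(a/\ell)\,dt+(b/\ell-m\sigma/\ell)(dY-m\,dt).
\]
This is the stated equation, and division by $\ell$ converts the limits as in Lemma \ref{lem:innov}.
\end{proof}

\subsection{Single Photon Quantum Filter}\label{sec:main}

We now specialize to $\Psi=1_\xi$. For $j,k\in\{0,1\}$ put
\begin{equation}\label{eq:pijk}
\pi^{jk}_t(X)=\frac{\ip{x^j_t}{Xx^k_t}+\delta_{j1}\delta_{k1}\,r(t)\ip{x^0_t}{Xx^0_t}}{\|x^1_t\|^2+r(t)\|x^0_t\|^2},
\end{equation}
and let $\pi^{jk}_t=0$ if an index is $-1$. Define $\pi^{jk}_{\la,t}$ by the same formula from the solution of (\ref{eq:approx}). For any family $\varpi=(\varpi^{jk})$ of functionals write
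\[
\kappa^\la_t[\varpi]=\varpi^{11}(L_\la+L_\la^*)+\xi(t)\varpi^{10}(S_\la)+\xi^*(t)\varpi^{01}(S_\la^*).
\]

\begin{theorem}\label{thm:main}
Let $U$ be any strongly continuous unitary cocycle on $\h\otimes\mathfrak{F}$. Let $\eta\in\h$ and $\xi\in L^2(\mathbb{R}_+)$ be any unit vectors, and let $\Psi=1_\xi$.
\begin{enumerate}
\item[(i)] For every $X\in\mathcal{B}(\h)$, $\hat X(t)=\pi^{11}_t(X)$. Here $(x^0,x^1)$ is the unique solution, in the sense specified after (\ref{eq:filter}), of
\begin{align*}
d(Jx^0_t)&=K_1x^0_t\,dt+\lim_\la JL_\la x^0_t\,dY_t,\\
d(Jx^1_t)&=(K_1x^1_t+\xi(t)M_1x^0_t)\,dt+\lim_\la J(L_\la x^1_t+\xi(t)S_\la x^0_t)\,dY_t,
\end{align*}
with $x^0_0=\eta$ and $x^1_0=0$.
\item[(ii)] The conditional density operator has trace norm continuous paths, $\QQ$-almost surely. For all $j,k$ and $T$, in $\QQ$-probability,
\[
\sup_{t\le T}\ \sup_{\|X\|\le1}|\pi^{jk}_{\la,t}(X)-\pi^{jk}_t(X)|\longrightarrow0.
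\]
\item[(iii)] The limit $m_t=\lim_\la\kappa^\la_t[\pi_{\la,t}]$ exists in $L^2[0,T]$ in $\QQ$-probability, and $W_t=Y_t-\int_0^tm_s\,ds$ is a Wiener process for the observation filtration. If (\ref{eq:finite}) holds, then also $m_t=\lim_\la\kappa^\la_t[\pi_t]$ in $L^1(dt\otimes\QQ)$ on each $[0,T]$.
\item[(iv)] For $X\in\mathfrak{A}$, with limits in $L^1(dt\otimes\QQ)$ on each $[0,T]$,
\begin{align*}
d\pi^{jk}_t(X)={}&\lim_\la\Big\{\pi^{jk}_t(\mathcal{L}^\la_{00}X)+\xi(t)\pi^{j,k-1}_t(\mathcal{L}^\la_{01}X)\\
&\qquad+\xi^*(t)\pi^{j-1,k}_t(\mathcal{L}^\la_{10}X)+|\xi(t)|^2\pi^{j-1,k-1}_t(\mathcal{L}^\la_{11}X)\Big\}dt\\
&+\Big(\lim_\la\Big\{\pi^{jk}_t(XL_\la+L_\la^*X)+\xi(t)\pi^{j,k-1}_t(XS_\la)\\
&\qquad+\xi^*(t)\pi^{j-1,k}_t(S_\la^*X)\Big\}-m_t\,\pi^{jk}_t(X)\Big)dW_t,
\end{align*}
and $\pi^{jk}_0(X)=\delta_{jk}\ip\eta{X\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $C=\xi|e_1\rangle\langle e_0|$, $\phi_0=e_0$, $\beta=e_1$, and set
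\[
A^{jk}_t=|e_j\rangle\langle e_k|+\delta_{j1}\delta_{k1}\,r(t)|e_0\rangle\langle e_0|,
\]
with $A^{jk}=0$ if an index is $-1$. Direct multiplication gives
\[
A^{jk}C=\xi A^{j,k-1},\qquad C^*A^{jk}=\xi^*A^{j-1,k},\qquad C^*A^{jk}C=|\xi|^2A^{j-1,k-1}.
\]
Hence each $A^{jk}$ solves (\ref{eq:A}), $R=A^{11}$, and $\pi^{jk}_t(X)=\tilde\pi_t(A^{jk}_t\otimes X)$.

Part (i) now follows from Lemma \ref{lem:bayes} and Theorem \ref{thm:vector}(i). Part (ii) follows from Theorem \ref{thm:vector}(ii) and (\ref{eq:pijk}), since $\QQ\ll\PP$ on $\mathscr{F}_T$ and $\inf_{t\le T}\ell_t>0$ almost surely under $\QQ$. Parts (iii) and (iv) are Lemma \ref{lem:innov} and Theorem \ref{thm:heis}.
\end{proof}

For bounded $(S,L,H)$ we have $\mathfrak{A}=\mathcal{B}(\h)$. By (\ref{eq:bounded}), $\mathcal{L}^\la_{00}$ converges to the Lindblad generator, and the other three maps converge to $[L^*,X]S$, $S^*[X,L]$ and $S^*XS-X$. Parts (iii) and (iv) then give the single photon filter of \cite[Section 3.5]{GJN}, with the normalizing term read as in the innovations formula there.

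\subsection{Unbounded Parameters and Delays}\label{sec:examples}

When the cocycle has coefficients, even unbounded ones, the limits in Theorem \ref{thm:main}(iv) can be evaluated. Suppose there are a dense subspace $\mathcal{D}\subset\h$ and linear maps $K^\dagger,M^\dagger,L^\dagger,S^\dagger:\mathcal{D}\to\h$ such that
\begin{equation}\label{eq:weak}
\frac d{dt}\Big|_{t=0}\ip a{P^{d,c}_tx}=\ip{(K^\dagger+c^*M^\dagger+dL^\dagger+c^*dS^\dagger)a}x
\end{equation}
for all $a\in\mathcal{D}$, $x\in\h$ and $c,d\in\mathbb{C}$. This is a weak form of (\ref{eq:HP}). It holds whenever $U^*$ solves the adjoint QSDE on $\mathcal{D}$, the daggered maps being the coefficients of that equation.

\begin{corollary}\label{cor:unbounded}
Assume (\ref{eq:weak}), and let $X$ be a finite sum of operators $|a\rangle\langle b|$ with $a,b\in\mathcal{D}$. Then $X\in\mathfrak{A}$, and the operators in Theorem \ref{thm:main}(iv) converge in norm. Their limits are obtained by replacing $K_\la^*,M_\la^*,L_\la^*,S_\la^*$, acting on $a$ and $b$, by $K^\dagger,M^\dagger,L^\dagger,S^\dagger$.
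\end{corollary}

\begin{proof}
By (\ref{eq:weak}), the identities
\[
\ip az=\ip{K^\dagger a}x+\ip{M^\dagger a}u,\qquad\ip ay=\ip{L^\dagger a}x+\ip{S^\dagger a}u
\]
hold on the spanning quadruples, and hence on $\N$. The case $c=0$ shows that $a\in\operatorname{Dom}K^*$, so $X\in\mathfrak{A}$. Applying the identities to the element of $\N$ with parameters $(v,u)$, for which $x=J_\la v+M_\la u/\la$, gives
\begin{align*}
K_\la^*a&=J_\la^*K^\dagger a,&M_\la^*a&=M^\dagger a+\la^{-1}M_\la^*K^\dagger a,\\
L_\la^*a&=J_\la^*L^\dagger a,&S_\la^*a&=S^\dagger a+\la^{-1}M_\la^*L^\dagger a.
\end{align*}
These converge to the stated limits, since $J_\la^*\to I$ strongly and $\|M_\la\|/\la\to0$.
\end{proof}

Theorem \ref{thm:main} and this corollary give the extension anticipated in \cite{GJN}. The theorem also covers systems for which (\ref{eq:weak}) fails.

\begin{example}[Delays]
A delay line of length $\tau$ has for $\h$ the Fock space over $L^2[0,\tau]$. For $g\in L^2[0,\tau]$ and $f\in L^2(\mathbb{R}_+)$, let $k$ equal $g$ on $[0,\tau]$ and $f(\cdot-\tau)$ afterwards. The formula
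\[
U(t)\,e(g)\otimes e(f)=e\big(k(t+\cdot)|_{[0,\tau]}\big)\otimes e\big(k1_{[0,t]}+f1_{(t,\infty)}\big)
\]
defines a strongly continuous unitary cocycle. If $g\in C^1[0,\tau]$ is extended by the constant $c=g(\tau)$, then for $t\le\tau$,
\[
P^{d,c}_te(g)=\exp\Big(d^*\int_0^tg\Big)\,e\big(g(t+\cdot)|_{[0,\tau]}\big).
\]
Hence $e(g)\in\mathcal{D}_c$ and $L^{(c)}e(g)=g(0)e(g)$. Choose $g_i$ with $g_i(0)=1$, $g_i(\tau)=0$ and $\|g_i\|\to0$. Then $e(g_i)-e(0)\to0$, while $L^{(0)}(e(g_i)-e(0))\to e(0)$. So $L^{(0)}$ is not closable, and (\ref{eq:weak}) fails for every dense $\mathcal{D}$. Theorem \ref{thm:main} applies for every initial vector of the line. Since $U$ conserves the total photon number, (\ref{eq:finite}) holds if $\eta$ has finite mean photon number.

An atom in front of a mirror is covered as well. For $t\le\tau$, let a two-channel QSDE with bounded parameters couple the atom to the incoming field on $[0,t]$ and to the part of the line that leaves during $[0,t]$. Send the first output into the line and the second to the detector. This prescription satisfies (\ref{eq:cocycle}) for times up to $\tau$, and (\ref{eq:cocycle}) then defines $U(t)$ for all $t$. The resulting system, atom and line together, has one external channel.
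\end{example}

\begin{remark}
Some restriction on $X$ in Theorem \ref{thm:main}(iv) is unavoidable. Let $U(t)=e^{-itH}\otimes I$, where $H$ has orthonormal eigenvectors $v_k$ with $Hv_0=0$ and $Hv_k=4^kv_k$ for $k\ge1$. Take $\eta\propto\sum_{k\ge0}2^{-k/2}v_k$ and $X=|\eta\rangle\langle v_0|$. Then $\hat X(t)$ is a nonzero multiple of $1+\sum_{k\ge1}2^{-k}e^{i4^kt}$. The Fourier coefficients show that this deterministic function has unbounded variation on $[0,2\pi]$, so it is not a semimartingale.
\end{remark}

\section{Fields in a Superposition of Coherent States}\label{sec:cat}

\subsection{Embedding}

Let $\Psi=\sum_{j=1}^n\beta_j|f_j\rangle$ be a unit vector, where $|f\rangle=e^{-\|f\|^2/2}e(f)$ and $f_j\in L^2(\mathbb{R}_+)$. It has the form (\ref{eq:input}) with $C=\operatorname{diag}(f_1,\dots,f_n)$ and $\phi^j_0=e^{-\|f_j\|^2/2}$. In this section we put
\[
A^{jk}_t=\exp\Big(\int_t^\infty f_j^*f_k\,ds\Big)|e_j\rangle\langle e_k|,\qquad\pi^{jk}_t(X)=\tilde\pi_t(A^{jk}_t\otimes X).
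\]

\subsection{Superposition State Filter}

\begin{theorem}\label{thm:cat}
Let $U$ be any strongly continuous unitary cocycle, and let $\Psi$ be as above. Then $\hat X(t)=\sum_{jk}\beta_j^*\beta_k\pi^{jk}_t(X)$ for all $X\in\mathcal{B}(\h)$, where $x^j$ is the unique solution of
\[
d(Jx^j_t)=(K_1+f_j(t)M_1)x^j_t\,dt+\lim_\la J(L_\la+f_j(t)S_\la)x^j_t\,dY_t,\qquad x^j_0=\phi^j_0\eta.
\]
The conclusions of Theorem \ref{thm:main}(ii) hold, and the process $W$ of (\ref{eq:innov}) is a Wiener process under $\QQ$. For $X\in\mathfrak{A}$,
\begin{align*}
d\pi^{jk}_t(X)={}&\lim_\la\pi^{jk}_t\big(\mathcal{L}^\la_{00}X+f_k\mathcal{L}^\la_{01}X+f_j^*\mathcal{L}^\la_{10}X+f_j^*f_k\mathcal{L}^\la_{11}X\big)dt\\
&+\Big\{\lim_\la\pi^{jk}_t\big(X(L_\la+f_kS_\la)+(L_\la+f_jS_\la)^*X\big)-m_t\pi^{jk}_t(X)\Big\}dW_t.
\end{align*}
If (\ref{eq:finite}) holds, then
\begin{equation}\label{eq:mcat}
m_t=\lim_\la\sum_{jk}\beta_j^*\beta_k\,\pi^{jk}_t\big(L_\la+f_kS_\la+L_\la^*+f_j^*S_\la^*\big).
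\end{equation}
The limits in the last two displays are in $L^1(dt\otimes\QQ)$ on each $[0,T]$.
\end{theorem}

\begin{proof}
We have $A^{jk}C=f_kA^{jk}$ and $C^*A^{jk}=f_j^*A^{jk}$. So $A^{jk}$ solves (\ref{eq:A}), and $R=\sum_{jk}\beta_j^*\beta_kA^{jk}$. Apply Lemmas \ref{lem:bayes} and \ref{lem:innov} and Theorems \ref{thm:vector} and \ref{thm:heis}, as in the proof of Theorem \ref{thm:main}.
\end{proof}

The off-diagonal terms in (\ref{eq:mcat}) are needed even for bounded parameters. The drift in Section 4.4 of the preprint \cite{GJN} contains only diagonal terms, and it gives the innovations for the extended state used there, which in general differ from those for $\Psi$. For example, let $U=I$ and $\Psi\propto|if\rangle+|{-if}\rangle$ with $f$ real and nonzero. The diagonal drift vanishes. However $d\QQ/d\PP\propto\cos^2\int f\,dY$, so $Y$ is not a Wiener process.

\section{Discussion and Conclusion}\label{sec:end}

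For single photon inputs and finite superpositions of coherent states, the existence of a homodyne filter does not depend on a description of the system by parameters $(S,L,H)$. Unitarity, strong continuity and the cocycle identity suffice. They give a uniquely solvable equation, a continuous conditional state, an innovations process, and convergent approximations with bounded coefficients.

The results of Section \ref{sec:ext} hold for every input of the form (\ref{eq:input}), and this includes the multi-photon states of \cite{SZX}. Given wave packets $\xi_1,\dots,\xi_N$ and a subset $I\subset\{1,\dots,N\}$, let $\phi^I_t$ be obtained by applying the creation operators of $\xi_i1_{[0,t]}$, $i\in I$, to the vacuum. Then $d\phi^I=\sum_{i\in I}\xi_i\phi^{I\setminus\{i\}}dZ$, which is (\ref{eq:input}) with $n=2^N$.

We have proved uniqueness for the linear vector equation driven by the record. We have not proved it for the normalized Heisenberg system regarded as an equation driven by $W$. We also do not know whether (\ref{eq:finite}) can be dropped from the second formula for $m$, and our arguments give no rate of convergence in $\la$.

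\begin{thebibliography}{99}

\bibitem{BC} B.~Q. Baragiola and J.~Combes, \emph{Quantum trajectories for propagating Fock states}, Phys. Rev. A 96 (2017), 023819; arXiv:1704.00101.

\bibitem{Bel} V.~P. Belavkin, \emph{Quantum stochastic calculus and quantum nonlinear filtering}, J. Multivariate Anal. 42 (1992), 171--201.

\bibitem{BHJ} L.~Bouten, R.~van Handel and M.~R. James, \emph{An introduction to quantum filtering}, SIAM J. Control Optim. 46 (2007), 2199--2241.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{Fag90} F.~Fagnola, \emph{On quantum stochastic differential equations with unbounded coefficients}, Probab. Theory Related Fields 86 (1990), 501--516.

\bibitem{Fag93} F.~Fagnola, \emph{Characterization of isometric and unitary weakly differentiable cocycles in Fock space}, in Quantum Probability and Related Topics VIII, World Scientific, 1993, 143--164.

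\bibitem{FW} F.~Fagnola and S.~J. Wills, \emph{Solving quantum stochastic differential equations with unbounded coefficients}, J. Funct. Anal. 198 (2003), 279--310.

\bibitem{GJN} J.~E. Gough, M.~R. James and H.~I. Nurdin, \emph{Quantum filtering for systems driven by fields in single photon states and superposition of coherent states using non-Markovian embeddings}, arXiv:1107.2974.

\bibitem{GJN14} J.~E. Gough, M.~R. James and H.~I. Nurdin, \emph{Quantum trajectories for a class of continuous matrix product input states}, New J. Phys. 16 (2014), 075008; arXiv:1404.5699.

\bibitem{GJNC} J.~E. Gough, M.~R. James, H.~I. Nurdin and J.~Combes, \emph{Quantum filtering (quantum trajectories) for systems driven by fields in single photon states and superposition of coherent states}, arXiv:1107.2976.

\bibitem{Hol} A.~S. Holevo, \emph{On dissipative stochastic equations in a Hilbert space}, Probab. Theory Related Fields 104 (1996), 483--500.

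\bibitem{HP} R.~L. Hudson and K.~R. Parthasarathy, \emph{Quantum Ito's formula and stochastic evolutions}, Comm. Math. Phys. 93 (1984), 301--323.

\bibitem{Jou} J.-L. Journ\'e, \emph{Structure des cocycles markoviens sur l'espace de Fock}, Probab. Theory Related Fields 75 (1987), 291--316.

\bibitem{KOL} I.~Karatzas, D.~L. Ocone and J.~Li, \emph{An extension of Clark's formula}, Stochastics Stochastics Rep. 37 (1991), 127--131.

\bibitem{Kol} V.~N. Kolokoltsov, \emph{Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games}, arXiv:2607.08507.

\bibitem{LR} Y.~Le Jan and O.~Raimond, \emph{Integration of Brownian vector fields}, Ann. Probab. 30 (2002), 826--873.

\bibitem{Lin} J.~M. Lindsay, \emph{How to differentiate a quantum stochastic cocycle}, arXiv:1011.4636.

\bibitem{LW00} J.~M. Lindsay and S.~J. Wills, \emph{Existence, positivity and contractivity for quantum stochastic flows with infinite dimensional noise}, Probab. Theory Related Fields 116 (2000), 505--543.

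\bibitem{LW07} J.~M. Lindsay and S.~J. Wills, \emph{Quantum stochastic operator cocycles via associated semigroups}, Math. Proc. Cambridge Philos. Soc. 142 (2007), 535--556; arXiv:math/0512398.

\bibitem{MR} C.~M. Mora and R.~Rebolledo, \emph{Basic properties of nonlinear stochastic Schr\"odinger equations driven by Brownian motions}, Ann. Appl. Probab. 18 (2008), 591--619.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SZX} H.~Song, G.~Zhang and Z.~Xi, \emph{Continuous-mode multi-photon filtering}, arXiv:1307.7367.

\bibitem{Sta} O.~J. Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.

\bibitem{Wei} G.~Weiss, \emph{Transfer functions of regular linear systems. Part I: characterizations of regularity}, Trans. Amer. Math. Soc. 342 (1994), 827--854.

\end{thebibliography}

\end{document}
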